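\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\dist}{dist}

\title{The Optimal Dimension for the Impossibility of\\ Boosting from Label Proportions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In learning from label proportions (LLP), only the sum of the labels in each bag of feature-vectors is revealed. Makhija and Saket proved that halfspaces cannot be boosted in this setting. For all $\alpha\in[1/2,1)$ and $\eps>0$ they gave bags of size $2$ and label $1$ on which halfspaces reach accuracy $\alpha$ under every weighting, although no classifier exceeds $\alpha+\eps$. Their example has dimension $\widetilde O(1/\eps)$ and exponentially many bags. We determine how far its dimension can be reduced: uniformly in both parameters, the least possible dimension is
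\[
\Theta\Big((\alpha-1/2+\eps)^{-1/2}\Big),
\]
and polynomially many bags suffice. In particular, for every $\alpha>1/2$ the dimension need not depend on $\eps$. In $\R^d$, weak halfspaces on such bags can always be improved to accuracy $1/2+\Theta(1/d^2)$, and beyond that level no improvement at all can be guaranteed.

The main ingredient of our example is an explicit family of $\Omega(d^2)$ pairwise uncorrelated halfspaces in $\R^d$. This family also shows that Forster's sign-rank bound for matrices with orthogonal rows, and Sherstov's $O(d^2)$ bound on the statistical query dimension of halfspaces in $\R^d$, are tight up to constant factors.
\end{abstract}

\section{Introduction}

A training set in \emph{learning from label proportions} (LLP) is a collection of \emph{bags} of feature-vectors. Each feature-vector has a hidden binary label, and each bag is marked with the number of positive labels in it. A classifier \emph{satisfies} a bag if it reproduces this number, and its \emph{accuracy} is the fraction of bags it satisfies. The smallest bags that hide any information have two feature-vectors and aggregate label $1$. Such a bag is satisfied when its two members are classified differently.

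With fully labeled data, boosting \citep{Schapire,FreundSchapire} turns classifiers that slightly beat random guessing on every reweighting of the data into a classifier with no training error. \citet{MS} showed that this fails in LLP, already for bags of size $2$ and label $1$. For any $\alpha\in[1/2,1)$ and $\eps>0$, they place such bags in $\R^d$ so that every reweighting admits a halfspace of accuracy $\alpha$, while no classifier has accuracy above $\alpha+\eps$.

Their example relies on concentration of measure on a sphere of dimension $d=O(\eps^{-1}\log(1/\eps))$. A learning problem, however, comes with a fixed number of features. In a fixed dimension their theorem leaves room for a gain at every level of accuracy. This suggests the question:

\smallskip
\emph{does a bound on the dimension make it possible to improve on weak halfspaces?}
\smallskip

We show that it does if the weak accuracy is within $O(1/d^2)$ of $1/2$, and not otherwise. Accuracy $1/2$ under all weightings always implies a classifier of accuracy $1/2+\Omega(1/d^2)$. For each $\alpha\ge 1/2+O(1/d^2)$, there are examples in $\R^d$ on which the possible gain is as small as one likes. Together these results give the optimal dimension in the theorem of \citet{MS} for all $\alpha$ and $\eps$, up to an absolute constant.

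\subsection{Previous Related Work}

\textbf{Learning from Aggregate Labels.} Bag satisfaction by halfspaces was studied by \citet{Saket21,Saket22}. Besides the theorem above, \citet{MS} prove an impossibility result for multiple instance learning, whose construction is already planar, and obtain strong LLP classifiers from weak classifiers on larger bags. We know of no earlier lower bound on the dimension in their LLP theorem.

\medskip\noindent
\textbf{Max-Cut.} Bags of size $2$ and label $1$ are the edges of a graph, and classifiers are its cuts. The example of \citet{MS} is the sphere graph of \citet{FS}, which was also used recently by \citet{Juliano}. Graphs on the Boolean cube whose maximum cuts are the coordinate cuts were analyzed through their eigenvalues by \citet{Karloff}, \citet{AS} and \citet{BCIM}. These give examples with $\eps=0$ for rational $\alpha>1/2$, in a dimension proportional to the denominator of $\alpha$. We use the same eigenvalue method on a torus, where the denominator plays no role.

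\citet{AZ} and \citet{CGL} improve on random hyperplane rounding \citep{GW} for low-dimensional solutions of the Max-Cut semidefinite program, the latter in the presence of triangle inequalities. There the benchmark is a uniformly random hyperplane. A weak learner corresponds to an arbitrary distribution over hyperplanes, and we shall see that this changes the answer quadratically. The passage from vectors to cuts in our lower bound is the standard one, used in this form by \citet{BJS}.

\medskip\noindent
\textbf{Sign-Rank and Statistical Queries.} \citet{Forster} proved that an $N\times Q$ sign matrix $A$ has sign-rank at least $\sqrt{NQ}/\|A\|$, where $\|A\|$ is the spectral norm. The bound is $\sqrt N$ when the rows are orthogonal. The best earlier upper bound we know for a matrix with orthogonal rows is the folklore $N^{\log_4 3}\approx N^{0.79}$, from tensor powers of the $4\times4$ Hadamard matrix. The statistical query (SQ) dimension of a class \citep{BFJKMR} is, in the form used by \citet{Sherstov}, the largest $N$ such that some $N$ of its members have pairwise correlations at most $1/N$ in absolute value under some distribution. Sherstov deduced from Forster's work that halfspaces in $d$ dimensions have SQ dimension less than $2(d+1)^2$. Our lower bound also rests on Forster's change of basis.

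\subsection{Problem Definition and Our Results}

We write classifiers as $\{-1,1\}$-valued functions. A \emph{halfspace} on $\R^d$ takes the value $1$ exactly when $\ip{r}{x}+c>0$, and it is \emph{homogeneous} if $c=0$. A \emph{pair collection} in $\R^d$ is a finite nonempty set $\mc B$ of bags $\{x,y\}\subset\R^d$ of size $2$, each with aggregate label $1$. Thus $f$ satisfies $\{x,y\}$ if $f(x)\ne f(y)$. Let $\mathsf{opt}(\mc B)$ be the largest unweighted accuracy of any classifier on $\mc B$.

We call $\mc B$ \emph{$\alpha$-weakly learnable} if, for every probability distribution on its bags, some halfspace has weighted accuracy at least $\alpha$. We call it \emph{$(\alpha,\eps)$-hard} if in addition $\mathsf{opt}(\mc B)\le\alpha+\eps$. Theorem 1.1 of \citet{MS} states that $(\alpha,\eps)$-hard collections exist. Let $\mathsf{dim}(\alpha,\eps)$ be the least dimension that contains one. We assume throughout that $\alpha\in[1/2,1)$ and $0<\eps\le1-\alpha$, since the bound on $\mathsf{opt}$ is vacuous for larger $\eps$.

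The \emph{sign-rank} of a $\{-1,1\}$-valued matrix $A$ is the least $d$ for which there are vectors $u(a),v(z)\in\R^d$ with $A(a,z)\ip{u(a)}{v(z)}>0$ for all rows $a$ and columns $z$.

\subsubsection{Our Results}

Our first result, proved in Section \ref{sec:example}, is the improved example.

\begin{theorem}[Impossibility of boosting in low dimension]\label{thm:upper}
There is an absolute constant $C$ such that, for all $\alpha$ and $\eps$, there is a pair collection $\mc B$ of at most $\eps^{-C}$ bags in dimension $d\le C(\alpha-1/2+\eps)^{-1/2}$ with the following properties.

\noindent\textnormal{(Weak halfspaces):} $\mc B$ is $\alpha$-weakly learnable, even by homogeneous halfspaces.

\noindent\textnormal{(No better classifier):} $\mathsf{opt}(\mc B)\le\alpha+\eps$.
\end{theorem}

For $\alpha=1/2$ this reduces the dimension from $\widetilde O(1/\eps)$ to $O(1/\sqrt\eps)$. For $\alpha\ge0.51$, say, a single dimension serves for all $\alpha$ and $\eps$. The next theorem, proved in Section \ref{sec:lower}, shows that no further reduction is possible.

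\begin{theorem}[A guaranteed gain in dimension $d$]\label{thm:lower}
If a pair collection in $\R^d$ is $1/2$-weakly learnable, then under every weighting of its bags some classifier has accuracy at least
\[
\frac12+\frac1{2\pi(d+1)^2}.
\]
\end{theorem}

To state the two bounds together, let $\mathsf{boost}_d(\alpha)$ be the infimum of $\mathsf{opt}(\mc B)$ over the $\alpha$-weakly learnable pair collections in $\R^d$.

\begin{corollary}\label{cor:main}
We have $\mathsf{dim}(\alpha,\eps)=\Theta\big((\alpha-1/2+\eps)^{-1/2}\big)$, with absolute implied constants. Moreover, for all $d\ge1$ and $\alpha\in[1/2,1)$,
\[
\max\Big\{\alpha,\ \frac12+\frac1{8\pi d^2}\Big\}\ \le\ \mathsf{boost}_d(\alpha)\ \le\ \max\Big\{\alpha,\ \frac12+\frac{C^2}{d^2}\Big\}.
\]
\end{corollary}

\begin{proof}
Both lower bounds follow from Theorem \ref{thm:lower} and $d+1\le2d$. The upper bound on $\mathsf{dim}$ is Theorem \ref{thm:upper}. For the last inequality, let $\alpha_1$ be its right side, which we may assume is less than $1$. Theorem \ref{thm:upper} gives $(\alpha_1,\eps)$-hard collections in $\R^d$ for all small $\eps>0$, and these are $\alpha$-weakly learnable.
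\end{proof}

Theorem \ref{thm:lower} does not follow from the VC dimension of halfspaces. The parities on $\{0,1\}^d$ have VC dimension $d$, and a random one separates any two points with probability $1/2$, yet no classifier separates more than a $1/2+2^{-d}$ fraction of all pairs. In the other direction, Theorem \ref{thm:upper} is out of reach of uniformly random hyperplanes. Proposition \ref{prop:angles} shows that examples based on them need dimension $\Omega\big((\alpha-1/2+\eps)^{-1}\big)$. The quadratic saving comes from the following theorem, proved in Section \ref{sec:matrix}.

\begin{theorem}[Uncorrelated halfspaces]\label{thm:matrix}
For every $N\ge1$ there is an explicit sign matrix with $N$ pairwise orthogonal rows, at most $256N^2$ columns, and sign-rank at most $200\sqrt N$.
\end{theorem}

This matches Forster's lower bound of $\sqrt N$. Reading the rows as halfspaces and the columns as equally likely points, we get $\lfloor (d/200)^2\rfloor$ pairwise uncorrelated halfspaces in $\R^d$. With the upper bound of \citet{Sherstov}, \emph{the SQ dimension of halfspaces in $\R^d$ is $\Theta(d^2)$.}

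\subsection{Overview of Techniques}

\textbf{Uncorrelated Halfspaces} (Theorem \ref{thm:matrix}). Square waves on the two-dimensional torus with non-parallel integer frequencies are uncorrelated, and there are $\Omega(k^2)$ such frequencies of length $O(k)$. We view the frequency and the position as complex numbers. The wave is then the sign of $\operatorname{Im}e^{\zeta}$, where $\zeta$ is their product, suitably scaled. The real part of $\zeta$ changes the magnitude of $e^\zeta$ enormously but has no effect on this sign. Since $|\zeta|=O(k)$, the first $O(k)$ terms of the exponential series determine the sign, and each term has complex rank one.

\medskip\noindent
\textbf{Impossibility of Boosting in Low Dimension} (Theorem \ref{thm:upper}). For $\alpha=1/2$ it is enough to take all pairs among $\Theta(1/\eps)$ rows of this matrix. The remaining difficulty is to reach every other $\alpha$ without paying in dimension for its precision. We construct a random step on a torus of constant dimension whose $\ell_1$ length is exactly a prescribed real number. Each coordinate of the step is either a half turn or uniformly random. This makes the half-circle classifiers eigenfunctions of the corresponding walk, and we show that their eigenvalue is the smallest. They are therefore optimal classifiers, for a whole interval of values of $\alpha$. Subdividing the step extends the interval up to $1$. To extend it down to $1/2$, we join $N$ copies of the torus. This divides the advantage over $1/2$ by about $N$ and, by Theorem \ref{thm:matrix}, multiplies the dimension by only $O(\sqrt N)$.

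\medskip\noindent
\textbf{A Guaranteed Gain} (Theorem \ref{thm:lower}). By the minimax theorem there is a list of halfspaces whose votes on the two members of any bag have nonpositive correlation. We tensor the vector of votes on a point with the point itself. After Forster's change of basis, all these tensors have a component of size $\Omega(1/d)$ in one common direction. Removing it leaves an inner product of $-\Omega(1/d^2)$ on every bag, which a random hyperplane turns into the stated gain.

\section{Preliminaries}

\begin{theorem}[\citealp{Forster}]\label{thm:forster}
Let $r_1,\dots,r_T\in\R^m$, where $T\ge m$ and every $m$ of these vectors are linearly independent. There is an invertible matrix $G$ such that the unit vectors $\hat r_t=Gr_t/\|Gr_t\|$ satisfy $\frac1T\sum_t\hat r_t\hat r_t^{\mathsf T}=\frac1m I$.
\end{theorem}

\begin{lemma}[\citealp{GW}]\label{lem:gw}
A uniformly random hyperplane through the origin separates two nonzero vectors at angle $\theta$ with probability $\theta/\pi$.
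\end{lemma}

\begin{lemma}[Chernoff bound]\label{lem:chernoff}
If $X$ is a sum of independent $\{0,1\}$-valued random variables and $\E X\le\Lambda$, then $\Pr[|X-\E X|\ge\delta\Lambda]\le2e^{-\delta^2\Lambda/3}$ for all $\delta\in(0,1]$.
\end{lemma}

We use one direction of the minimax theorem without comment: if a random halfspace satisfies each bag with probability at least $\alpha$, then by averaging the collection is $\alpha$-weakly learnable.

\section{Uncorrelated Halfspaces}\label{sec:matrix}

\textbf{Construction.} Let $k=\lceil\sqrt{2N}\rceil$, so that $k\le2\sqrt N$. Let $M$ be the power of two with $2k^2\le M<4k^2$. The number of pairs $a=(a_1,a_2)\in\{1,\dots,k\}^2$ with a common prime factor is at most $k^2\sum_{p\text{ prime}}p^{-2}<k^2/2$. We may therefore index the rows by $N$ distinct coprime pairs. The columns are indexed by $z\in\{0,\dots,M-1\}^2$, so there are $M^2\le256N^2$ of them. Define
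\[
A(a,z)=\sgn\ \sin\Big(\frac{2\pi}{M}\big(a_1z_1+a_2z_2+\tfrac12\big)\Big).
\]
The sine has absolute value at least $\sin(\pi/M)\ge2/M>1/(2k^2)$.

\subsection{Proof of Theorem \ref{thm:matrix}}

\textbf{Orthogonality.} Distinct rows $a,a'$ are not parallel, so $\Delta=a_1a_2'-a_2a_1'$ satisfies $0<|\Delta|<k^2$. Let $2^\nu$ be the largest power of two dividing $\Delta$. Then $2^{\nu+1}$ divides $M$, and
\[
z^*=\frac{M}{2^{\nu+1}}(-a_2,a_1)
\]
is an integer vector with $\ip a{z^*}=0$ and $\ip{a'}{z^*}\equiv M/2\pmod M$. Translation by $z^*$ modulo $M$ permutes the columns, preserves row $a$ and negates row $a'$. Hence $\sum_zA(a,z)A(a',z)=0$.

\medskip\noindent
\textbf{Sign-Rank.} Put
\[
\zeta=\zeta(a,z)=\frac{2\pi}M(a_1+\mathrm i a_2)(z_2+\mathrm i z_1).
\]
Then $\operatorname{Im}\zeta=\frac{2\pi}M(a_1z_1+a_2z_2)$ and $|\zeta|\le R:=4\pi k$. The real number
\[
\operatorname{Im}\big(e^{\mathrm i\pi/M}e^\zeta\big)=e^{\operatorname{Re}\zeta}\,\sin\Big(\frac{2\pi}{M}\big(a_1z_1+a_2z_2+\tfrac12\big)\Big)
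\]
has sign $A(a,z)$ and absolute value at least $e^{-R}/(2k^2)\ge e^{-R-2k}>e^{-15k}$. On the other hand,
\[
\Big|e^\zeta-\sum_{j<50k}\frac{\zeta^j}{j!}\Big|\le\sum_{j\ge50k}\frac{R^j}{j!}\le e^{-50k}\sum_{j\ge0}\frac{(eR)^j}{j!}=e^{(4\pi e-50)k}<e^{-15k}.
\]
It follows that $\sum_{j<50k}\operatorname{Im}\big(e^{\mathrm i\pi/M}\zeta^j/j!\big)$ is nonzero and has sign $A(a,z)$. Each summand is the imaginary part of a function of $a$ times a function of $z$, so as a real matrix it has rank at most $2$. The sign-rank of $A$ is thus at most $100k\le200\sqrt N$. \qed

\section{Impossibility of Boosting in Low Dimension}\label{sec:example}

It is convenient to write accuracies as $(1+\rho)/2$. A classifier $f$ has this accuracy on a random bag $\{x,y\}$ exactly when $\E f(x)f(y)=-\rho$. For each $\rho\in(0,1)$ we first build a continuous distribution of bags on which the weak classifiers are exactly optimal. We discretize it at the end. All classifiers on continuous spaces are assumed measurable.

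\subsection{Bags on a Torus}

Fix $n=20000$. Let $\T=\R/2\Z$ be the circle of circumference $2$, and let $\|u\|\in[0,1]$ be the distance from $u\in\T$ to $0$. For $x,y\in\T^{2n}$ put
\[
\dist(x,y)=\frac1{2n}\sum_{i=1}^{2n}\|x_i-y_i\|.
\]
The \emph{half-circle classifiers} are $g_{i,\tau}(x)=\sgn\sin(\pi(x_i-\tau))$. For uniformly random $i\in\{1,\dots,2n\}$ and $\tau\in\T$,
\begin{equation}\label{eq:halfcircle}
\Pr[g_{i,\tau}(x)\ne g_{i,\tau}(y)]=\dist(x,y).
\end{equation}

\noindent
\textbf{Construction.} Let $\rho\in[1/9,7/9]$, and write $n\rho=j+t$ with $j\in\Z$ and $t\in[0,1)$. Draw $U_1,\dots,U_n$ independently and uniformly from $[0,1]$. Let $F=j+1$ if $U_n\le t$, and $F=j$ otherwise, so that $\E F=n\rho$. Fill $n$ \emph{slots}, each with two lengths, as follows:
\[
\text{slot }p\text{ holds}\quad
\begin{cases}
(1,\,1)&\text{if }p\le F,\\
(U_p,\,1-U_p)&\text{if }F<p<n,\\
(U_n,\,(t-U_n)\bmod 1)&\text{if }p=n.
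\end{cases}
\]
Assign these $2n$ lengths to the $2n$ coordinates by a uniformly random bijection, and let $a_i$ be the length given to coordinate $i$. Finally draw independent uniform signs $\sigma_i$, and define the step $D\in\T^{2n}$ by $D_i=\sigma_ia_i$.

The two lengths in slot $n$ add up to $t+1-(F-j)$. All the lengths therefore add up to
\[
2F+(n-1-F)+t+1-(F-j)=n(1+\rho).
\]
Thus, whatever the outcome of the random choices,
\begin{equation}\label{eq:length}
\dist(x,x+D)=\frac{1+\rho}2\qquad\text{for all }x\in\T^{2n}.
\end{equation}

\begin{lemma}\label{lem:spectrum}
Let $\rho\in[1/9,7/9]$, and let $x\in\T^{2n}$ be uniform and independent of $D$. Every $g:\T^{2n}\to\{-1,1\}$ satisfies
\[
\E\, g(x)g(x+D)\ \ge\ -\rho+(1+\rho)(\E g)^2.
\]
\end{lemma}

\begin{proof}
For $\xi\in\Z^{2n}$ let $\lambda(\xi)=\E e^{\mathrm i\pi\ip\xi D}$. Averaging over the signs gives
\[
\lambda(\xi)=\E\prod_{i}\cos(\pi\xi_ia_i).
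\]
We have $\E g(x)g(x+D)=\sum_\xi\lambda(\xi)|\hat g(\xi)|^2$, where $\sum_\xi|\hat g(\xi)|^2=1$, $\hat g(0)=\E g$ and $\lambda(0)=1$. It therefore suffices to show that $|\lambda(\xi)|\le\rho$ for $\xi\ne0$. Let $S$ be the support of $\xi$.

Suppose first that $S=\{i\}$. With probability $\E F/n=\rho$, coordinate $i$ lies in a slot $p\le F$, and then $\cos(\pi\xi_ia_i)=(-1)^{\xi_i}$. The other cases contribute zero, because $\E\cos(\pi\xi_iU)=0$ for $U$ uniform on $[0,1]$. Indeed, for $p<n$ the event $p>F$ is independent of $U_p$, and each of the two lengths in slot $n$ is uniform on $[0,1]$. Hence $\lambda(\xi)=(-1)^{\xi_i}\rho$.

Now suppose that $|S|\ge2$. Call slot $p$ \emph{free} if $j+2\le p\le n-1$. A free slot always holds $(U_p,1-U_p)$. The fraction of slots that are not free is
\[
\beta=(j+2)/n\le\rho+10^{-4}<0.8.
\]
Condition on the bijection and on the variables $U_p$ of the slots that are not free. The conditional expectation of $\prod_i\cos(\pi\xi_ia_i)$ is a product over slots, and each factor has absolute value at most $1$. A free slot whose two coordinates have frequencies $(m,m')\ne(0,0)$ contributes
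\[
(-1)^{m'}\,\E\big[\cos(\pi mU)\cos(\pi m'U)\big].
\]
This factor is $0$ if $|m|\ne|m'|$, and $\pm1/2$ otherwise.

Fix $S_0\subseteq S$ of size $\min\{|S|,30\}$. Let $X$ be the number of elements of $S_0$ that lie in free slots, and put
\[
Y=\begin{cases}\mathbf 1[X=0]&\text{if }S_0=S,\\ 2^{-X}&\text{otherwise.}\end{cases}
\]
Let $\mc E$ be the event that the elements of $S_0$ lie in distinct slots. On $\mc E$, the conditional expectation above has absolute value at most $Y$. (If $S_0=S$, each element of $S$ then shares its slot with a coordinate of frequency zero.) Since $\Pr[\neg\mc E]\le\binom{30}2/n$, we get $|\lambda(\xi)|\le\E[Y\mid\mc E]+\binom{30}2/n$.

Compare this with the experiment in which the elements of $S_0$ choose their slots independently and uniformly. Conditioned on $\mc E$, the slots have the same distribution in both experiments, and $\mc E$ again fails with probability at most $\binom{30}2/n$. In the independent experiment the mean of $Y$ is $\beta^{|S|}\le\beta^2$ if $S_0=S$, and $((1+\beta)/2)^{30}$ otherwise. As $0\le Y\le1$, we conclude that
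\[
|\lambda(\xi)|\le\max\{\beta^2,\,0.9^{30}\}+\frac{870}n\le\max\{\rho^2+0.001,\ 0.05\}+0.05\le\rho.
\]
The last step uses $\rho\ge1/9$ and $\rho-\rho^2\ge8/81$.
\end{proof}

Subdividing the step takes care of all larger values of $\rho$.

\begin{lemma}\label{lem:torus}
For every $\rho\in[1/9,1)$ there is a random step $D^\rho\in\T^{2n}$ that satisfies \eqref{eq:length}, and such that $\E g(x)g(x+D^\rho)\ge-\rho$ for every $g:\T^{2n}\to\{-1,1\}$. For $\rho\le7/9$ it is the step constructed above.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:spectrum} we may assume $\rho>7/9$, so that $\eta:=(1-\rho)/2<1/9$. Let $q$ be the power of $3$ with $q\eta\in[1/9,1/3)$. Let $D=(\sigma_ia_i)_i$ be the step constructed above for the parameter $1-2q\eta\in(1/3,7/9]$, and set
\[
D^\rho_i=1-\sigma_i(1-a_i)/q.
\]
Then $\|D_i^\rho\|=1-(1-a_i)/q$. The average of the $a_i$ is $1-q\eta$, so the average of these lengths is $1-\eta$, which is \eqref{eq:length}.

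Since $q$ is odd, $qD^\rho=D$ in $\T^{2n}$. Consider the path $x,x+D^\rho,\dots,x+qD^\rho$. It has an odd number of edges, so if $g$ agrees on its endpoints then $g$ agrees on the ends of some edge. Each edge is distributed as $(x,x+D^\rho)$. By Lemma \ref{lem:spectrum} and a union bound,
\[
q\eta\le\Pr[g(x)=g(x+D)]\le q\Pr[g(x)=g(x+D^\rho)].
\]
Hence $\E g(x)g(x+D^\rho)\ge2\eta-1=-\rho$.
\end{proof}

\subsection{Joining Copies of the Torus}\label{sec:join}

\textbf{Construction.} Let $\rho\in(0,1)$ be arbitrary. If $\rho\ge1/9$, let $N=1$. Otherwise let $N\ge2$ be the power of two with $(1+1/\rho)/N\in(5,10]$. In both cases $N\le1/\rho$. Write $N=2^s$, and define $\rho_0$ by
\begin{equation}\label{eq:rho0}
1+\frac1\rho=N\Big(1+\frac1{\rho_0}\Big).
\end{equation}
Thus $\rho_0=\rho$ if $N=1$, and $\rho_0\in[1/9,1/4)$ otherwise. We record two rearrangements of \eqref{eq:rho0}:
\begin{equation}\label{eq:identities}
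1-\frac\rho{\rho_0}=\frac\rho{\rho_0}(N-1)(1+\rho_0),
\qquad
1-(N-1)\rho=\frac{N\rho}{\rho_0}.
\end{equation}

The points are the elements of $V=\{0,1\}^s\times\T^{2n}$. A random bag from the distribution $\mc D$ is drawn as follows.
\begin{itemize}
\item With probability $\rho/\rho_0$ it is $\{(b,x),(b,x+D^{\rho_0})\}$, where $b$ and $x$ are uniform.
\item Otherwise it is $\{(b,x),(b',y)\}$, where $(b,b')$ is a uniform pair of distinct strings, and $x,y$ are independent and uniform.
\end{itemize}
This is a weighted lexicographic product of a complete graph with the graph on the torus.

\medskip\noindent
\textbf{No Better Classifier.}

\begin{lemma}\label{lem:sound}
Every $f:V\to\{-1,1\}$ has accuracy at most $(1+\rho)/2$ on $\mc D$.
\end{lemma}

\begin{proof}
For $N=1$ this is Lemma \ref{lem:torus}. For $N\ge2$, let $\mu_b=\E_xf(b,x)$ and $m=\frac1N\sum_b\mu_b^2$. On bags of the first kind, the expected product of the two values of $f$ is at least $-\rho_0+(1+\rho_0)m$, by Lemma \ref{lem:spectrum}. On bags of the second kind it is
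\[
\frac{(\sum_b\mu_b)^2-\sum_b\mu_b^2}{N(N-1)}\ge-\frac m{N-1}.
\]
By the first identity in \eqref{eq:identities}, the expected product under $\mc D$ is at least
\[
\frac\rho{\rho_0}\Big(-\rho_0+(1+\rho_0)m-(1+\rho_0)m\Big)=-\rho.\qedhere
\]
\end{proof}

\noindent
\textbf{The Weak Classifiers.} For $1\le\ell\le s+1$, let $A_\ell$ be the matrix of Theorem \ref{thm:matrix} with $2^{\ell-1}$ rows, indexed by the prefixes $b_{<\ell}=(b_1,\dots,b_{\ell-1})$. We define a random classifier $h$ on $V$. Choose level $\ell\le s$ with probability $2^{\ell-1}\rho$, and level $\ell=s+1$ with probability $N\rho/\rho_0$. These probabilities add up to $1$ by \eqref{eq:identities}. Then choose a uniform column $z$ of $A_\ell$ and, independently, a uniform half-circle classifier $g_{i,\tau}$. Set
\[
h(b,x)=\begin{cases}
A_\ell(b_{<\ell},z)\,(-1)^{b_\ell}&\text{if }\ell\le s,\\
A_{s+1}(b,z)\,g_{i,\tau}(x)&\text{if }\ell=s+1.
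\end{cases}
\]

\begin{lemma}\label{lem:complete}
For all $x,y\in\T^{2n}$ and all $b\ne b'$,
\begin{align*}
\Pr[h(b,x)\ne h(b',y)]&=\frac{1+\rho}2,\\
\Pr[h(b,x)\ne h(b,y)]&=\frac{N\rho}{\rho_0}\dist(x,y).
\end{align*}
In particular, $h$ satisfies every bag of $\mc D$ with probability exactly $(1+\rho)/2$.
\end{lemma}

\begin{proof}
Let $p$ be the first position at which $b$ and $b'$ differ. The product $h(b,x)h(b',y)$ equals $1$ at levels $\ell<p$ and $-1$ at level $p$. At levels $\ell>p$ the two prefixes index orthogonal rows of $A_\ell$, so the product has mean zero. Its overall mean is $(2^{p-1}-1)\rho-2^{p-1}\rho=-\rho$, which gives the first formula.

Two points with the same string can be separated only at level $s+1$, so the second formula follows from \eqref{eq:halfcircle}. A bag of the first kind has $\dist(x,y)=(1+\rho_0)/2$, and $N\rho(1+\rho_0)/\rho_0=1+\rho$ by \eqref{eq:rho0}.
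\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

Let $\alpha'=\alpha+\eps/2<1$, and apply Section \ref{sec:join} with $\rho=2\alpha'-1$. Note that $\rho\ge\alpha-1/2+\eps\ge\eps$.

\medskip\noindent
\textbf{Discretization.} Let $K=\lceil2/\eps\rceil$. Round each torus coordinate down to a multiple of $1/K$. This maps $V$ onto a finite set $V'$ of size $N(2K)^{2n}$. Rounding changes $\dist(x,y)$ by at most $1/K$. By Lemma \ref{lem:complete} and $N\rho/\rho_0\le1$, the classifier $h$ satisfies every rounded bag with probability at least $\alpha'-1/K\ge\alpha$. In particular the two members of a rounded bag are distinct.

Let $w_{uv}$ be the probability that a bag from $\mc D$ is rounded to $\{u,v\}$. A classifier on $V'$, composed with the rounding map, is a classifier on $V$. By Lemma \ref{lem:sound}, its accuracy under the weights $w$ is at most $\alpha'$.

On $V'$ the distribution of $h$ is unchanged if $\tau$ is drawn uniformly from the $2K$ midpoints between consecutive multiples of $1/K$. We make this change. Now $h$ ranges over a finite family, and $\sin(\pi(x_i-\tau))$ is never zero on $V'$.

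\medskip\noindent
\textbf{Embedding.} By Theorem \ref{thm:matrix}, $A_\ell(c,z)=\sgn\ip{u_\ell(c)}{v_\ell(z)}$ for vectors of dimension at most $200\cdot2^{(\ell-1)/2}$, with all these inner products nonzero. Let
\[
\varphi(x)=(\cos\pi x_i,\ \sin\pi x_i)_{i\le 2n}\in\R^{4n}.
\]
Each function $\sin(\pi(x_i-\tau))$ is linear in $\varphi(x)$. Give $(b,x)\in V'$ the feature-vector
\[
\Phi(b,x)=\Big(\bigoplus_{\ell=1}^s(-1)^{b_\ell}u_\ell(b_{<\ell})\Big)\ \oplus\ \big(u_{s+1}(b)\otimes\varphi(x)\big).
\]
Every classifier $h$ of level $\ell$ is the sign of a linear function of the $\ell$-th block of $\Phi$, and this function does not vanish on $\Phi(V')$. So $h$ is a homogeneous halfspace. The dimension is at most
\[
\sum_{\ell=1}^s200\cdot2^{(\ell-1)/2}+200\sqrt N\cdot4n=O(\sqrt N)=O(\rho^{-1/2})=O\big((\alpha-1/2+\eps)^{-1/2}\big).
\]

\noindent
\textbf{Removing the Weights.} Let $\delta=\eps/8$ and $L=\lceil6|V'|/\delta^2\rceil$. Replace each $v\in V'$ by $L$ copies near $\Phi(v)$. Choose the $L|V'|$ copies to be distinct, and so close that each of our finitely many halfspaces labels the copies of $v$ as it labels $\Phi(v)$. For each pair $\{u,v\}$, include each of the $L^2$ pairs consisting of a copy of $u$ and a copy of $v$ in $\mc B$, independently with probability $w_{uv}$. The halfspace $h$ satisfies each included bag with probability at least $\alpha$, so $\mc B$ is $\alpha$-weakly learnable.

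The expected number of bags is $L^2$. Fix a classifier $f$ on the copies. Evaluating $f$ at one independent uniform copy of each $v$ gives a random classifier on $V'$, whose expected weighted accuracy is at most $\alpha'$. Hence the expected number of bags of $\mc B$ satisfied by $f$ is at most $\alpha'L^2$. Apply Lemma \ref{lem:chernoff} with $\Lambda=L^2$ to the size of $\mc B$ and to all $2^{L|V'|}$ classifiers. The total failure probability is at most $2(2^{L|V'|}+1)e^{-2L|V'|}<1$. For some outcome, therefore, $(1-\delta)L^2\le|\mc B|\le2L^2$ and
\[
\mathsf{opt}(\mc B)\le\frac{\alpha'+\delta}{1-\delta}\le\alpha'+4\delta=\alpha+\eps.
\]
Finally, $N\le1/\eps$, $\eps\le1/2$ and $n$ is a constant, so $2L^2\le\eps^{-O(1)}$. \qed

\section{A Guaranteed Gain in Dimension $d$}\label{sec:lower}

We begin with the rounding step.

\begin{lemma}\label{lem:round}
Suppose that each point $x$ of a pair collection is assigned a unit vector $w_x$ in a Euclidean space, with $\ip{w_x}{w_y}\le0$ for every bag $\{x,y\}$. Suppose also that some unit vector $e$ has $\ip{w_x}e\ge\kappa>0$ for all $x$. Then there is a random classifier that satisfies each bag with probability at least $1/2+\kappa^2/\pi$.
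\end{lemma}

\begin{proof}
Let $v_x=w_x-\ip{w_x}ee$, so that $\|v_x\|\le1$. For a bag $\{x,y\}$,
\[
\ip{v_x}{v_y}=\ip{w_x}{w_y}-\ip{w_x}e\ip{w_y}e\le-\kappa^2.
\]
Thus $v_x$ and $v_y$ are nonzero, and their angle is at least $\arccos(-\kappa^2)\ge\pi/2+\kappa^2$. Classify $x$ by the side of a random hyperplane on which $v_x$ lies, and apply Lemma \ref{lem:gw}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Halfspaces induce finitely many labelings of the points in the collection. Consider the distributions over these labelings that satisfy every bag with probability at least $1/2$. They form a rational polytope, which is nonempty by the minimax theorem and so has a rational point. Hence there is a list of halfspaces $h_1,\dots,h_T$, with repetitions allowed and $T\ge m:=d+1$, such that for uniform $t$,
\begin{equation}\label{eq:votes}
\E_t\,h_t(x)h_t(y)\le0\qquad\text{for every bag }\{x,y\}.
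\end{equation}

By slightly decreasing the constant terms, we may write $h_t(x)=\sgn\ip{r_t}{(x,1)}$ with $r_t\in\R^m$, where no inner product with a point of the collection is zero. A small perturbation then makes every $m$ of the $r_t$ linearly independent without changing any label. Take $G$ and $\hat r_t$ from Theorem \ref{thm:forster}, and let $\hat x$ be the unit vector in the direction of $(G^{\mathsf T})^{-1}(x,1)$. Then $h_t(x)=\sgn\ip{\hat r_t}{\hat x}$. Since $|\ip{\hat r_t}{\hat x}|\le1$,
\begin{equation}\label{eq:margin}
\E_t\,h_t(x)\ip{\hat r_t}{\hat x}=\E_t|\ip{\hat r_t}{\hat x}|\ge\E_t\ip{\hat r_t}{\hat x}^2=\frac1m.
\end{equation}

We work in the space of functions $\{1,\dots,T\}\to\R^{m+1}$, with inner product $\ip w{w'}=\E_t\ip{w(t)}{w'(t)}$. Define the unit vectors
\[
w_x(t)=\frac{h_t(x)}{\sqrt2}\,(\hat x,1),\qquad e(t)=(\hat r_t,0).
\]
For a bag $\{x,y\}$, inequality \eqref{eq:votes} gives
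\[
\ip{w_x}{w_y}=\frac{1+\ip{\hat x}{\hat y}}2\cdot\E_t\,h_t(x)h_t(y)\le0.
\]
Inequality \eqref{eq:margin} gives $\ip{w_x}e\ge1/(\sqrt2\,m)$. By Lemma \ref{lem:round}, a random classifier satisfies each bag with probability at least $1/2+1/(2\pi m^2)$. Under any weighting of the bags, some classifier does at least as well as this average. \qed

\medskip
The classifier can be given the form $g(h_1(x),\dots,h_T(x))$ that a boosting algorithm outputs. It suffices to use one representative $\hat x$ for all points that receive the same $T$ votes, which preserves \eqref{eq:margin}.

\subsection{Examples Based on Uniformly Random Hyperplanes}

A uniformly random homogeneous halfspace satisfies a bag of two unit vectors with probability at least $1/2$ exactly when their angle is at least $\pi/2$. For such bags the gain is larger.

\begin{proposition}\label{prop:angles}
If every bag of a pair collection $\mc B$ consists of unit vectors $x,y\in\R^d$ with $\ip xy\le0$, then $\mathsf{opt}(\mc B)\ge1/2+1/(2\pi d)$.
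\end{proposition}

\begin{proof}
Let $e_1,\dots,e_d$ be the standard basis. Put $w_x=x\otimes(x,1)/\sqrt2$ and $e=d^{-1/2}\sum_ie_i\otimes(e_i,0)$. These are unit vectors with $\ip{w_x}e=1/\sqrt{2d}$, and $\ip{w_x}{w_y}=\ip xy(1+\ip xy)/2\le0$ on every bag. Apply Lemma \ref{lem:round}.
\end{proof}

An $(\alpha,\eps)$-hard collection of this kind therefore needs dimension at least $1/(2\pi(\alpha-1/2+\eps))$. At $\alpha=1/2$, no sharper analysis of the sphere graph could have brought the dimension below $\Omega(1/\eps)$.\footnote{Equation (1) in the arXiv version of \citet{MS} writes the excess over $\alpha$ as $O(\eps^2)$ in dimension $O(\eps^{-1}\log(1/\eps))$. By Proposition \ref{prop:angles} it cannot be that small at $\alpha=1/2$. Their theorem needs only that the excess tends to zero.}

\section{Conclusion}

The impossibility of boosting halfspaces from label proportions holds in dimension $\Theta((\alpha-1/2+\eps)^{-1/2})$ and in no smaller dimension. On bags of size $2$ and label $1$ in $\R^d$, weak learnability guarantees accuracy $1/2+\Theta(1/d^2)$, or the accuracy of the weak learner if that is larger, and nothing more. Both bounds reflect the fact that $\R^d$ has room for $\Theta(d^2)$ pairwise uncorrelated halfspaces.

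\medskip\noindent
\textbf{Limitations.} The constant in Theorem \ref{thm:upper} is large and we have not tried to optimize it, so the behavior of $\mathsf{boost}_d$ for small $d$ remains open. Theorem \ref{thm:lower} concerns bags of size $2$ and label $1$, as does the theorem that it shows cannot be improved further. It fails for mixed labels: if $\{x,y\}$ has label $0$ and $\{y,z\}$ has label $2$, then a constant classifier has accuracy at least $1/2$ under any weighting, and no classifier satisfies both bags. Finally, Theorem \ref{thm:matrix} uses real feature-vectors and a matrix designed for the purpose. It does not determine the SQ dimension of halfspaces on the Boolean cube, or the sign-rank of the Walsh--Hadamard matrix.

\end{document}
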